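\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{times}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{introMain}{Theorem \ref{thm:main}}
\newtheorem*{introSharp}{Theorem \ref{thm:sharp}}
\newtheorem*{introThick}{Theorem \ref{thm:thick}}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\clH}{\mathcal{H}}
\newcommand{\clP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\reach}{reach}
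\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inr}{inr}

\begin{document}
\title{SHARP BOUNDS FOR RANDOM COVERS\\ UNDER AN INTERIOR BALL CONDITION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $E\subset\bbR^n$, $n\ge2$, be a bounded union of open balls of radius $\rho$. Every bounded open set whose complement has reach at least $\rho$ is of this form. How likely is it that $N$ balls of radius $\delta\le\rho$, centered at i.i.d.\ uniform points of $E$, fail to cover $E$? We show that this probability is at most $(1+o(1))(1-e^{-\Psi})$, where $\Psi$ is an explicit function of $n,N,\delta,\rho$ and $|E|$. The relative error tends to $0$ as $N\delta^n/|E|\to\infty$, at a rate that depends only on $n$. A union of well separated balls of radius $\rho$ attains the bound up to the same error. Thus the exponent, the polynomial factor and the leading constant are all optimal, from the coverage threshold to the regime of fixed $\delta$. This is the sharp form of a theorem of Alvarado, Krishnamoorthy and Vixie. The main geometric tool is a decomposition of a union of balls into \emph{nearly round} sets.

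For sets satisfying a thickness condition, which holds for Lipschitz and John domains when $\delta$ is small, we also determine the failure probability of each individual set, for every $N$, up to factors depending only on the dimension and the thickness.

\medskip
\noindent{\bfseries keywords:} Random covers, positive reach, interior ball condition, Poisson hyperplanes.
\end{abstract}

\section{Introduction}

Let $E$ be a nonempty bounded open subset of $\bbR^n$, $n\geq 2$, of volume $V=|E|$, and let $\bbX=\{X_1,\dots,X_N\}$ be an i.i.d.\ uniform sample of $E$. This paper is about the covering probability
\begin{equation}\label{eq:prob}
P(\bfB(\bbX,\delta)\supset E),\qquad\text{where}\quad \bfB(\bbX,\delta)=\{y\in\bbR^n:\dist(y,\bbX)\le\delta\}.
\end{equation}
The main theorem of Alvarado, Krishnamoorthy and Vixie~\cite{AKV} says that if $\reach(E^c)>\rho>\delta$, then
\begin{equation}\label{eq:AKV}
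P(\bfB(\bbX,3\delta)\supset E)\ge1-M(\delta,E)\exp\left(-\frac{\delta^nN}{n^{n/2}V}\right),
\end{equation}
where $M(\delta,E)$ is the number of pieces in a partition of $E$. We ask for the best bound on (\ref{eq:prob}) that can be given in terms of $N,\delta,\rho$ and $V$.

To state the answer, write $\omega_d$ for the volume of the unit ball of $\bbR^d$. For $0<\delta\le\rho$ and a unit vector $e$, let
\begin{align*}
v_0&=\omega_n\delta^n,& a_0&=\omega_{n-1}\delta^{n-1},\\
v_1&=|\bfB(0,\rho)\cap\bfB(\rho e,\delta)|,& a_1&=\clH^{n-1}\{z\in\bbR^{n-1}:|z|\le\delta,\ z_1\ge\delta^2/(2\rho)\}.
\end{align*}
The index $0$ refers to the interior and the index $1$ to the boundary. Put
\begin{equation}\label{eq:Psi}
\psi_k=\omega_{n-k}\left(\frac{Na_k}{2V}\right)^{n-k}\left(1-\frac{v_k}{V}\right)^{N-n+k},\qquad
\Psi=V\psi_0+\frac{nV}{\rho}\,\psi_1,\qquad \Lambda=\frac{N\delta^n}{V}.
\end{equation}
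In the plane, for example,
\[
\Psi=\frac{\pi N^2\delta^2}{V}\left(1-\frac{\pi\delta^2}{V}\right)^{N-2}+N\,\frac\delta\rho\left(2-\frac\delta\rho\right)\left(1-\frac{v_1}V\right)^{N-1}.
\]
Our main result is the following bound, together with its converse. The geometric hypothesis is weaker than that of (\ref{eq:AKV}); see Section~\ref{sec:reach}.

\begin{introMain}
Let $E\subset\bbR^n$, $n\ge2$, be a bounded union of open balls of radius $\rho$. If $0<\delta\le\rho$, $N>n$ and $\Lambda\ge1$, then
\[
P(\bfB(\bbX,\delta)\supset E)\ge1-\big(1+C\Lambda^{-1/(20n)}\big)\big(1-e^{-\Psi}\big),
\]
where $C$ depends only on $n$.
\end{introMain}

\begin{introSharp}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $M$ components of $E$ are balls of radius $\rho$, each at distance at least $\delta$ from the rest of $E$. Then
\[
P(\bfB(\bbX,\delta)\supset E)\le1-\big(1-C\Lambda^{-1/(20n)}\big)\,\frac{M\omega_n\rho^n}{V}\,\big(1-e^{-\Psi}\big).
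\]
\end{introSharp}

Consequently, in this range of $\delta$ and $N$, if $V$ is an integer multiple of $\omega_n\rho^n$ then
\begin{equation}\label{eq:sup}
\sup_{|E|=V,\ \reach(E^c)\ge\rho}P(\bfB(\bbX,\delta)\not\supset E)=\big(1+O(\Lambda^{-1/(20n)})\big)\big(1-e^{-\Psi}\big).
\end{equation}
So separated balls of radius $\rho$ are asymptotically the hardest sets to cover. For other volumes $V\geq\omega_n\rho^n$ we may enlarge one of the balls, and (\ref{eq:sup}) holds with an additional relative error $O(\rho^n/V)$.

Since $v_1\ge\omega_n(\delta/2)^n>\delta^n/n^{n/2}$, Theorem~\ref{thm:main} has a better exponent than (\ref{eq:AKV}) while using balls of one third of the radius. For equal radii much smaller than $\rho$, the exponent improves by a factor of about $\frac12\omega_n3^nn^{n/2}$, which is roughly $28$ for $n=2$ and $294$ for $n=3$. The main work, however, lies in finding the exact factor in front of the exponential.

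Our last result concerns individual sets and needs no interior balls of fixed radius. It assumes only that $E$ is \emph{thick} (Definition~\ref{def:thick}), which allows convex corners and fractal boundaries.

\begin{introThick}
Let $E\subset\bbR^n$, $n\ge2$, be a bounded open set that is $\theta$-thick up to scale $\delta$. For $N\ge1$ let
\[
I=\left(\frac{1+\Lambda}{\delta}\right)^n\int_E\left(1-\frac{|E\cap\bfB(x,\delta)|}{V}\right)^Ndx .
\]
Then $c\min\{1,I\}\le P(\bfB(\bbX,\delta)\not\supset E)\le C\min\{1,I\}$, where $c,C>0$ depend only on $n$ and $\theta$.
\end{introThick}

\subsection{Related work}

Finite-sample bounds for (\ref{eq:prob}) are usually obtained from a union bound over a net or a partition. Besides~\cite{AKV}, see~\cite{CRC,NSW,RS} and the recent exponential moment bound~\cite[Lemma 4.10]{Pen26}. With a fine enough net, this method already reaches the correct exponential rate, but it does not identify the factor in front. For a square covered by a stationary Poisson process of disks, Hall~\cite[Theorem 3.11]{Hall88} determined the failure probability up to constant factors. Theorem~\ref{thm:thick} is an estimate of that kind in which the boundary of an irregular set is taken into account.

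Exact constants are known from limit theorems. Hall~\cite{Hall85} and Janson~\cite{Janson} found the limit of the covering probability when there are no boundary effects. In that setting Penrose and Yang~\cite{PY24} obtained an additive error $O(1/\log t)$ for a Poisson process of intensity $t$, which is smaller than our error where it applies. The work closest to ours is that of Penrose~\cite{Pen23}, who found the limit of (\ref{eq:prob}) for sets with $C^2$ boundary and for polytopes of dimension two or three. The smooth case was extended to manifolds in~\cite{PY25}.

These limit theorems concern a fixed set and the window in which $\Lambda$ is of order $\log N$ and the limit lies in $(0,1)$. Beyond that window they say only that the failure probability tends to $0$. For a fixed union of separated balls, our estimates agree with Penrose's limit in the window. But they hold with a \emph{relative} error however small the failure probability is, and Theorem~\ref{thm:main} is uniform over a class of nonsmooth sets. They also detect curvature, which is invisible in the window. Indeed, $\frac12v_0-v_1$ is of order $\delta^{n+1}/\rho$, and this affects $\Psi$ as soon as $\Lambda\delta/\rho$ is not small. We are not aware of an earlier result of the form (\ref{eq:sup}).

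Several ideas in the proofs are borrowed. That an uncovered region resembles a cell of a Poisson hyperplane tessellation is due to Hall~\cite{Hall85}; a coupling of the two appears in~\cite{CMP}. Weighting each uncovered point by the reciprocal of the size of its hole is Aldous's harmonic mean formula~\cite{Aldous}. For smooth sets, the reduction of the boundary layer to a covering problem on the boundary is used in~\cite{Pen23}. Finally, a union of balls of radius $\rho$ has perimeter at most $nV/\rho$ (see~\cite{APP,Nayar}), and Lemma~\ref{lem:decomp} is a variant of this inequality for overlapping pieces.

\section{Background}

Open and closed balls are written $\bfU(x,r)$ and $\bfB(x,r)$, and $\bfB(T,r)$ is the closed $r$-neighborhood of a set $T$. We write $\clH^d$ for Hausdorff measure, $\sigma$ for surface measure on $\bbS^{n-1}$, and $\bbE$ for expectation. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise they depend only on $n$, as do the constants in $O(\cdot)$.

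\subsection{Reach and interior balls}\label{sec:reach}

\begin{definition}
The {\bfseries reach} of a closed set $A\subset\bbR^n$ is the supremum of those $r$ for which every point at distance less than $r$ from $A$ has a unique nearest point in $A$.
\end{definition}

If $\reach(E^c)\ge\rho$, then $E$ is a union of open balls of radius $\rho$. To see this, let $x\in E$. If $\dist(x,E^c)\ge\rho$, use $\bfU(x,\rho)$. Otherwise let $a$ be the point of $E^c$ nearest to $x$, and let $u=(x-a)/|x-a|$. By~\cite[Theorem 4.8]{Federer}, $a$ is also nearest to $a+tu$ for all $0<t<\rho$. Hence $x\in\bfU(a+\rho u,\rho)\subset E$. Note also that the complement of a finite disjoint union of open balls of radii at least $\rho$ has reach at least $\rho$.

\subsection{Poisson hyperplanes}

Consider a stationary isotropic Poisson hyperplane process in $\bbR^d$, $d\ge1$, in which a unit segment meets $\beta$ hyperplanes on average. Let $Z$ be the cell containing the origin, so that $P(w\in Z)=e^{-\beta|w|}$, and let $\inr(Z)$ be its inradius. We use three classical facts~\cite[\S\S10.3--10.4]{SW}. The mean number of cells per unit volume is $\omega_d(\beta/2)^d$. Up to translation, $Z$ is the typical cell weighted by its volume. The inradius of the typical cell is exponential with parameter $d\omega_d\beta/\omega_{d-1}$. Together they give
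\begin{equation}\label{eq:cell}
\bbE\left[\frac{\one\{\inr(Z)>s\}}{\clH^d(Z)}\right]=\omega_d\left(\frac\beta2\right)^d\exp\left(-\frac{d\omega_d}{\omega_{d-1}}\beta s\right)\qquad\text{for } s\ge0 .
\end{equation}

\subsection{Correlation inequalities}\label{sec:corr}

An event is \emph{increasing} if it is preserved when points are added. For a Poisson process, the Harris inequality~\cite[Theorem 20.4]{LP} gives $P(\bigcap_i A_i)\ge\prod_iP(A_i)$ for finitely many increasing events $A_i$.

For the sample $\bbX$, suppose that the increasing event $A_i$ depends only on $\bbX\cap R_i$, where the sets $R_i$ are disjoint. Then
\begin{equation}\label{eq:NA}
P\Big(\bigcap_iA_i\Big)\le\prod_iP(A_i).
\end{equation}
Indeed, given the numbers of points in the sets $R_i$, the events are independent, and the conditional probability of $A_i$ is a nondecreasing function of the $i$th number. These numbers are multinomial, hence negatively associated~\cite{JDP}.

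We also need to bound the probability that two balls are both empty.

\begin{lemma}\label{lem:pair}
Let $G\subset E$ be open, $r>0$ and $0<\theta\le1$. For $y\in\bbR^n$ let $O_y$ be the event that $\bbX\cap G\cap\bfB(y,r)=\emptyset$. Suppose that $\bfU(z,\theta r)\subset G$ for some $z$ with $|z-x|=r$. Then for every $y$,
\[
P(O_x\cap O_y)\le\max\{P(O_x),P(O_y)\}\exp\Big(-c\,\frac NV\,r^{n-1}\min\{|x-y|,r\}\Big),
\]
where $c>0$ depends only on $n$ and $\theta$.
\end{lemma}

\begin{proof}
Let $A=G\cap\bfB(x,r)$ and $A'=G\cap\bfB(y,r)$. We have
\[
(1-|A\cup A'|/V)^N\le(1-|A|/V)^Ne^{-N|A'\setminus A|/V},
\]
and likewise with $A$ and $A'$ exchanged. So it suffices to prove $|A\triangle A'|\ge cr^{n-1}\min\{|x-y|,r\}$.

After a similarity, $r=1$, $x=0$ and $z$ is a fixed unit vector. The function
\[
g(y)=|(\bfB(0,1)\triangle\bfB(y,1))\cap\bfU(z,\theta)|\le|A\triangle A'|
\]
is continuous, and constant for $|y|\ge3$. It is positive for $y\ne0$, because some point of $\bbS^{n-1}\cap\bfU(z,\theta)$ does not lie on $\partial\bfB(y,1)$. For small $y$, the radial function of $\bfB(y,1)$ is $1+u\cdot y+O(|y|^2)$, so
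\[
g(y)\ge\int_{\bbS^{n-1}\cap\bfU(z,\theta/2)}|u\cdot y|\,d\sigma(u)-O(|y|^2)\ge c|y| .
\]
Compactness now gives $g(y)\ge c\min\{|y|,1\}$ for all $y$.
\end{proof}

\section{Nearly Round Decompositions for Random Covers}\label{sec:main}

The quantities $\Psi$ and $\Lambda$ are invariant under scaling, so in the proofs of this section we take $\rho=1$. Thus $E$ is a bounded union of open unit balls and $0<\delta\le1$. In particular $V\ge\omega_n$ and $N\ge\omega_n\Lambda$, and
\begin{equation}\label{eq:basic}
2^{-n}v_0\le v_1\le v_0/2\le V/2,\qquad c\delta^{n-1}\le a_1\le a_0 .
\end{equation}
We use the parameters
\[
h=\frac\delta\Lambda=\frac{V}{N\delta^{n-1}},\qquad K=(\log\Lambda)^2,\qquad \ell=Kh,\qquad\epsilon=\Lambda^{-1/5},\qquad\vartheta=\Lambda^{-1/(20n)} .
\]
Here $h$ will be the size of a typical hole in the cover, and $\ell$ a size that holes rarely exceed. Except in the statements of the two theorems, we assume that $\Lambda$ is larger than a constant depending only on $n$. Since $(2n+3)/(20n)<1/5$, we may then use
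\begin{equation}\label{eq:param}
100\,\ell\le\epsilon\delta,\qquad 7K^{n+1}\epsilon\le\vartheta^{2n+3},
\end{equation}
and the fact that $e^{-cK}$ is smaller than any fixed power of $1/\Lambda$.

The boundary of $E$ can have corners and cusps, and different sheets of it can be arbitrarily close together. We therefore group the balls into families with nearby centers. The union of one family has a nearly flat boundary at small scales, and we try to cover that boundary using only the sample points in the same union.

\begin{definition}
A set $G$ is {\bfseries nearly round} if $G=\bigcup_{p\in\clP}\bfU(p,1)$ for a nonempty finite set $\clP$ of diameter at most $\epsilon$. For $x\in\partial G$ we choose $p\in\clP$ with $|p-x|=1$ and put $e_x=p-x$.
\end{definition}

The first lemma shows that the grouping can be done with almost no excess of boundary area, even if each piece of boundary is continued to depth $\eta$ inside the other pieces.

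\begin{lemma}\label{lem:decomp}
Let $\clP$ be finite, $f=\dist(\cdot,\clP)$, $D=\{f<1\}$ and $0<\eta<1$. There is a partition of $\clP$ into sets $\clP_j$ of diameter at most $\epsilon$ such that, with
\[
G_j=\bigcup_{p\in\clP_j}\bfU(p,1)\quad\text{and}\quad\Sigma_j=\{x\in\partial G_j:f(x)\ge1-\eta\},
\]
we have
\[
\sum_j\clH^{n-1}(\Sigma_j)\le n|D|\,(1-\epsilon)^{-n}\Big(1+\sqrt{8n\eta/\epsilon^3}\Big)^n .
\]
Moreover, $|\{1-t\le f<1\}|\le nt|D|$ for all $t>0$.
\end{lemma}

\begin{proof}
Partition $\clP$ by a grid of half-open cubes of side $b=\epsilon/\sqrt n$, whose position will be chosen later. Let
\[
\Gamma_j=\{p+s(x-p):\ p\in\clP_j,\ x\in\Sigma_j,\ |x-p|=1,\ 0<s\le1-\epsilon\}\subset D .
\]
If $y=p+s(x-p)$ is such a point, then $p$ is the unique point of $\clP_j$ nearest to $y$, because $\dist(x,\clP_j)=1$. Thus $\Gamma_j$ is a disjoint union of cones, one for each $p$, and
\begin{equation}\label{eq:cones}
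|\Gamma_j|\ge\frac{(1-\epsilon)^n}{n}\,\clH^{n-1}(\Sigma_j).
\end{equation}
Let $p(y)$ be the first point of $\clP$ nearest to $y$, in a fixed ordering. This point does not depend on the grid. Since $|x-p(y)|\ge1-\eta$,
\begin{align*}
s^2\ge|y-p(y)|^2&=s|x-p(y)|^2+(1-s)|p-p(y)|^2-s(1-s)\\
&\ge s^2-2s\eta+(1-s)|p-p(y)|^2 .
\end{align*}
Hence $|p-p(y)|\le R:=\sqrt{2\eta/\epsilon}$. The number of $j$ with $y\in\Gamma_j$ is therefore at most the number of cubes meeting $\bfB(p(y),R)$. For a uniformly translated grid, the latter number has mean at most $(1+2R/b)^n$. So some grid satisfies $\sum_j|\Gamma_j|\le(1+2R/b)^n|D|$, and (\ref{eq:cones}) gives the first claim.

For the second claim we may assume $t<1$. The points of $\bfU(p,1)$ whose unique nearest center is $p$ form a convex set containing $p$. Shrinking each of these disjoint sets about $p$ by the factor $1-t$ shows that $|\{f<1-t\}|\ge(1-t)^n|D|\ge(1-nt)|D|$.
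\end{proof}

\begin{lemma}\label{lem:round}
Let $G$ be nearly round, with set of centers $\clP$.
\begin{enumerate}[label=(\alph*)]
\item Let $x\in\partial G$, $t>0$ and $u\in\bbS^{n-1}$. If $u\cdot e_x>t/2$, then $x+tu\in G$. If $x+tu\in\overline G$, then $u\cdot e_x\ge t/2-\epsilon$.
\item Let $x\in\partial G$ and $0<s\le\ell$. The orthogonal projection of $\partial G\cap\bfB(x,s)$ to the hyperplane $x+e_x^\perp$ moves points by at most $\epsilon s$ and multiplies distances by at least $1-3\epsilon$. Its image contains the disk of radius $s/2$ about $x$. In particular $\clH^{n-1}(\partial G\cap\bfB(x,s))\ge cs^{n-1}$.
\item If $x\in G$ and $\dist(x,\clP)\ge1-\ell$, then there is $x'\in\partial G$ such that
\[
|x-x'|\le2\ell\quad\text{and}\quad G\cap\bfB(x',\delta-7\epsilon\ell)\subset\bfB(x,\delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The condition $u\cdot e_x>t/2$ says that $x+tu\in\bfU(x+e_x,1)$. If $x+tu\in\bfB(p,1)$ with $p\in\clP$, then $|x+tu-p|\le1\le|x-p|$, which gives $u\cdot(p-x)\ge t/2$. Now use $|p-x-e_x|\le\epsilon$.

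(b) Let $y$ and $y'=y+tu$ be distinct points of $\partial G\cap\bfB(x,s)$. Part (a) at $y$ gives $|u\cdot e_y|\le\epsilon$. Also $|e_y-e_x|\le\epsilon+s$, so $|u\cdot e_x|\le3\epsilon$. These bounds, with $y=x$ in the first, prove the first two claims. Let $w\in e_x^\perp$ with $0<|w|\le s/2$. By (a), the point $x+w+2\epsilon|w|e_x$ lies in $G$, and $x+w-2\epsilon|w|e_x$ lies outside $\overline G$. The segment between them is contained in $\bfB(x,s)$ and meets $\partial G$.

(c) Let $p$ be a center nearest to $x$ and put $u=(x-p)/|x-p|$. Every $p'\in\clP$ satisfies $u\cdot(x-p')\ge1-\ell-\epsilon\ge1/2$, and hence $|x+2\ell u-p'|^2\ge(1-\ell)^2+2\ell\ge1$. So $x'=x+tu\in\partial G$ for some $0<t\le2\ell$. Since $x'-p=|x'-p|u$ and $1\le|x'-p|\le1+\epsilon$, we have $|e_{x'}+u|\le2\epsilon$.

Let $r=\delta-7\epsilon\ell$ and $y\in G\cap\bfB(x',r)$. By (a), $(y-x')\cdot e_{x'}\ge-\epsilon r$, so $(y-x')\cdot u\le3\epsilon r$. As $2\ell\le\epsilon r$, we obtain
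\[
|y-x|^2=|y-x'+tu|^2\le r^2+12\epsilon\ell r+4\ell^2\le(r+7\epsilon\ell)^2=\delta^2.\qedhere
\]
\end{proof}

We now study holes in two settings, indexed by $k\in\{0,1\}$, which can be treated together.

\begin{definition}\label{def:settings}
In the {\bfseries interior setting} $(k=0)$, let $G=E$ and $S=\bbR^n$, and call $x$ {\bfseries admissible} if $\bfU(x,3\delta/2)\subset E$. In the {\bfseries boundary setting} $(k=1)$, let $G\subset E$ be nearly round, let $S=\partial G$, and call every point of $S$ admissible.

In both settings, $d=n-k$ and $\nu$ is the restriction of $\clH^d$ to $S$. A {\bfseries target} is a nonempty bounded Borel set $T\subset S$ such that all points of $S\cap\bfB(T,3\ell)$ are admissible. The {\bfseries vacant set} at radius $r$ is
\[
W_r=\{x\in S:\bbX\cap G\cap\bfB(x,r)=\emptyset\}.
\]
\end{definition}

The set $W_r$ is relatively open, and $x\in W_r$ implies $S\cap\bfB(x,s)\subset W_{r-s}$ for $s<r$. If an admissible point exists, then $v_k\le V/2$ in either setting. We then put
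\[
q_k=\Big(1-\frac{v_k}V\Big)^N,\qquad\beta_k=\frac{Na_k}{V-v_k},\qquad\text{so that}\qquad\psi_k=\omega_d\Big(\frac{\beta_k}2\Big)^dq_k,\qquad\frac ch\le\beta_k\le\frac Ch .
\]
Let $x$ be admissible and $\delta-2h\le r\le\delta$. Using Lemma~\ref{lem:round}(a) and polar coordinates when $k=1$, we have
\begin{equation}\label{eq:vol}
v_k-n\omega_n\delta^{n-1}(\delta-r)\le|G\cap\bfB(x,r)|\le v_k+C\epsilon\delta^n .
\end{equation}
The lower bound gives
\begin{equation}\label{eq:one}
P(x\in W_r)\le q_k\exp\big(2n\omega_n(\delta-r)/h\big).
\end{equation}
Lemma~\ref{lem:pair} applies with $\theta=1/2$. We take $z=x+re_x$ if $k=1$, and any $z$ at distance $r$ from $x$ if $k=0$. Thus
\begin{equation}\label{eq:two}
P(x,y\in W_r)\le Cq_ke^{-cK}\qquad\text{for admissible $x,y$ with }|x-y|\ge\ell/2 .
\end{equation}

The next lemma is the source of the constants in (\ref{eq:Psi}). The small term $\kappa$ prevents very thin holes, which are sensitive to corners of $S$, from affecting the mean.

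\begin{lemma}\label{lem:hole}
Let $x$ be admissible and $\delta-2h\le r\le\delta$. Put $A_x=\nu(W_r\cap\bfB(x,\ell))$ and $\kappa=\vartheta^{n+1}h^d$. Then
\[
\bbE\left[\frac1{A_x+\kappa}\,\Big|\,x\in W_r\right]=(1+O(\vartheta))\,\omega_d\Big(\frac{\beta_k}2\Big)^d .
\]
\end{lemma}

\begin{proof}
Translate so that $x=0$, and condition throughout on $0\in W_r$. The sample is then i.i.d.\ uniform on $E\setminus(G\cap\bfB(0,r))$. By (\ref{eq:vol}), this set has volume $V'=(1+O(\epsilon))(V-v_k)$. If $k=0$, let $L=\bbR^n$ and $\Omega=\bbS^{n-1}$. If $k=1$, let $L=e_x^\perp$ and $\Omega=\{u\in\bbS^{n-1}:u\cdot e_x>\delta/2\}$.

{\bfseries Step 1. A coupling.} The set $W_r\cap\bfB(0,\ell)$ is determined by the points of $\bbX\cap G$ of the form $(r+t)u$ with $(t,u)\in J:=(0,\ell]\times\bbS^{n-1}$. These pairs $(t,u)$ form a point process with mean measure
\[
d\mu'=\frac N{V'}(r+t)^{n-1}\one_G((r+t)u)\,dt\,d\sigma(u).
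\]
Let $\Pi$ be a Poisson process on $(0,\infty)\times\bbS^{n-1}$ with mean measure
\[
d\mu=\frac{N\delta^{n-1}}{V-v_k}\one_\Omega(u)\,dt\,d\sigma(u).
\]
On $J$ we have $|r+t-\delta|\le\epsilon\delta$. The two indicators agree if $k=0$. If $k=1$, Lemma~\ref{lem:round}(a) shows that they agree outside the band $|u\cdot e_x-\delta/2|\le2\epsilon$, which has measure $O(\epsilon)$ since $\delta\le1$. Hence $\mu'(J)\le CK$ and $|\mu-\mu'|(J)\le CK\epsilon$.

The number of sample points in $J$ is binomial. Its law is within $\mu'(J)^2/N\le C\epsilon$ in total variation of the Poisson law with the same mean, and given this number the points are i.i.d.\ with law $\mu'/\mu'(J)$. We can therefore couple the sample with $\Pi$ so that the two processes agree on $J$ with probability $1-O(K\epsilon)$.

{\bfseries Step 2. The limiting cell.} Let
\[
Z=\{w\in L:w\cdot u<t\text{ for all }(t,u)\in\Pi\}.
\]
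Write $u'$ for the projection of $u$ to $L$. The set $\Omega$ is invariant under the orthogonal group of $L$. So the map $(t,u)\mapsto(t/|u'|,u'/|u'|)$ takes $\mu$ to a multiple of the product of length and the uniform measure on the unit sphere of $L$. Thus $Z$ is the cell of the origin for a stationary isotropic Poisson hyperplane process in $L$.

For a unit vector $w\in L$, the mean number of hyperplanes meeting $[0,w]$ is
\[
\frac{N}{V-v_k}\,\delta^{n-1}\int_\Omega(w\cdot u)_+\,d\sigma(u)=\frac{Na_k}{V-v_k}=\beta_k .
\]
Here we used that $\delta^{n-1}\int_\Omega(w\cdot u)_+\,d\sigma$ is the area of the projection of $\{\delta u:u\in\Omega,\ u\cdot w>0\}$ to $w^\perp$, and this area is $a_k$.

{\bfseries Step 3. Comparison of sizes.} Let $\Delta$ and $W'$ be the projections to $L$ of $S\cap\bfB(0,\ell)$ and $W_r\cap\bfB(0,\ell)$. By Lemma~\ref{lem:round}(b), or trivially if $k=0$, the set $\Delta$ contains $L\cap\bfB(0,\ell/2)$, each $w\in\Delta$ comes from a unique $y\in S\cap\bfB(0,\ell)$, and
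\[
|y-w|\le\epsilon\ell,\qquad|A_x-\clH^d(W')|\le C\epsilon\ell^d .
\]
For $(t,u)\in J$,
\[
|(r+t)u-y|-r=t-y\cdot u+O(\ell^2/\delta)=t-w\cdot u+O(\epsilon\ell).
\]
Points of $\Pi$ with $t>\ell$ do not affect $Z\cap\Delta$. So, when the coupling succeeds, the statements $w\in W'$ and $w\in Z$ are equivalent unless some point of $\Pi$ satisfies $|t-w\cdot u|\le C\epsilon\ell$. It follows that for each $w\in\Delta$ they differ with probability $O(K\epsilon)$. Integrating over $w$, we get
\[
\bbE\,|A_x-\clH^d(Z)|\le CK\epsilon\ell^d+\int_{L\setminus\bfB(0,\ell/2)}e^{-\beta_k|w|}\,dw\le CK^{n+1}\epsilon h^d .
\]
By (\ref{eq:param}), this gives
\[
\bbE\left|\frac1{A_x+\kappa}-\frac1{\clH^d(Z)+\kappa}\right|\le\frac{CK^{n+1}\epsilon h^d}{\kappa^2}\le C\vartheta h^{-d}.
\]
Finally, $\kappa\le C\vartheta\,\clH^d(Z)$ when $\inr(Z)>\vartheta h$. Applying (\ref{eq:cell}) with $s=0$ and with $s=\vartheta h$ shows that $\bbE[1/(\clH^d(Z)+\kappa)]=(1+O(\vartheta))\,\omega_d(\beta_k/2)^d$.
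\end{proof}

\begin{proposition}\label{prop:local}
Let $T$ be a target in either setting.
\begin{enumerate}[label=(\alph*)]
\item $P(T\cap W_{\delta-\vartheta h}\ne\emptyset)\le(1+C\vartheta)\,\psi_k\,\nu(\bfB(T,\ell))$.
\item Suppose that $k=0$ or that $G$ is a single unit ball. If $\nu(T)\le\Lambda^{3n}h^d$, then
\[
P(T\cap W_\delta\ne\emptyset)\ge(1-C\vartheta)\,\psi_k\,\nu(T).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $r=\delta-2\vartheta h$. Let $F$ be the event that there are $x_0\in T\cap W_r$ and $x_1\in W_r$ with $\ell\le|x_0-x_1|\le2\ell$.

Choose a maximal subset of $T$ with mutual distances greater than $h$. Since $\nu(\bfB(x,h/2))\ge ch^d$ for $x\in S$, it has at most $Ch^{-d}\nu(\bfB(T,\ell))$ points. For each of its points $x$, choose a subset of $\{y\in S:\ell/2\le|x-y|\le3\ell\}$ in the same way. This second set has at most $CK^n$ points. On $F$, one of the resulting pairs $x,y$ lies in $W_{\delta-2h}$. By (\ref{eq:two}),
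\[
P(F)\le CK^ne^{-cK}h^{-d}q_k\,\nu(\bfB(T,\ell))\le\vartheta\,\psi_k\,\nu(\bfB(T,\ell)).
\]

Suppose that $F$ does not occur and that $x_0\in T\cap W_{\delta-\vartheta h}$. Then
\[
H:=W_r\cap\bfB(x_0,\ell)=W_r\cap\bfB(x_0,2\ell),
\]
so $A_x\le\nu(H)$ for all $x\in H$. Moreover $H\supset S\cap\bfB(x_0,\vartheta h)$, so $\nu(H)\ge c(\vartheta h)^d\ge c\kappa/\vartheta$. Therefore
\[
\int_{\bfB(T,\ell)}\frac{\one\{x\in W_r\}}{A_x+\kappa}\,d\nu(x)\ge\frac{\nu(H)}{\nu(H)+\kappa}\ge1-C\vartheta .
\]
By (\ref{eq:one}) and Lemma~\ref{lem:hole}, the integral has mean at most $(1+C\vartheta)\psi_k\nu(\bfB(T,\ell))$. Markov's inequality proves (a).

(b) Take $r=\delta$. Under our hypothesis $P(x\in W_\delta)=q_k$ for all $x\in T$. Let $Y_x=\nu((T\cap W_\delta)\setminus\bfB(x,\ell))$. If $Y_x\le\kappa$, then $A_x+\kappa\ge\nu(T\cap W_\delta)$. Hence
\[
\one\{T\cap W_\delta\ne\emptyset\}\ge\int_{T\cap W_\delta}\frac{\one\{Y_x\le\kappa\}}{A_x+\kappa}\,d\nu(x)\ge\int_{T\cap W_\delta}\left(\frac1{A_x+\kappa}-\frac{Y_x}{\kappa^2}\right)d\nu(x).
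\]
By (\ref{eq:two}), $\bbE[Y_x\mid x\in W_\delta]/\kappa^2\le C\nu(T)e^{-cK}/\kappa^2\le\vartheta h^{-d}$. Taking expectations and using Lemma~\ref{lem:hole} proves (b).
\end{proof}

Combining the decomposition with the local estimate, we obtain the main theorem.

\begin{theorem}\label{thm:main}
Let $E\subset\bbR^n$, $n\ge2$, be a bounded union of open balls of radius $\rho$. If $0<\delta\le\rho$, $N>n$ and $\Lambda\ge1$, then
\[
P(\bfB(\bbX,\delta)\supset E)\ge1-\big(1+C\Lambda^{-1/(20n)}\big)\big(1-e^{-\Psi}\big),
\]
where $C$ depends only on $n$.
\end{theorem}

\begin{proof}
Take $\rho=1$. If $\Lambda\geq 1$ is bounded by a constant, then $\Psi\ge nV\psi_1\ge c$ by (\ref{eq:basic}), and the claim holds for large $C$. So assume that $\Lambda$ is large.

The set $E$ is the increasing union of a sequence of finite unions of unit balls. It therefore suffices to prove
\begin{equation}\label{eq:goal}
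P(\bfB(\bbX,\delta)\not\supset D)\le(1+C\vartheta)(1-e^{-\Psi})
\end{equation}
for $D=\{f<1\}\subset E$, where $f=\dist(\cdot,\clP)$ and $\clP$ is finite. The sample is still drawn from $E$. Apply Lemma~\ref{lem:decomp} with $\eta=4\ell$, and let $D^*=\{1-3\delta\le f<1\}$. Since $\eta/\epsilon^3\le4K\epsilon^2$, we have
\begin{equation}\label{eq:areas}
\sum_j\clH^{n-1}(\Sigma_j)\le(1+C\vartheta)\,nV,\qquad|D^*|\le3n\delta V .
\end{equation}

{\bfseries Step 1. One cube.} For a closed cube $Q$ of side $\delta$, let $F_Q$ be the event that $D\cap Q$ is not covered, and let $Q^+=\bfB(Q,3\ell)$. We split $D\cap Q$ into three parts.

The part where $f\le1-2\delta$, if nonempty, is a target in the interior setting. By Proposition~\ref{prop:local}(a), it fails to be covered with probability at most $(1+C\vartheta)\psi_0|E\cap Q^+|$.

Next consider the part where $1-2\delta<f\le1-\ell$. The function $\phi(s)=|\bfB(0,1)\cap\bfB(se,\delta)|$ is nonincreasing for $s\geq0$. For $1-\ell\le s\le1$, the number $-\phi'(s)$ is the area of the flat disk spanned by the intersection of the two spheres. That disk is at distance $|s^2+\delta^2-1|/(2s)\le2\delta/3$ from $se$, so its area is at least $c\delta^{n-1}$. Hence each $x$ in this part satisfies
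\[
|E\cap\bfB(x,\delta-h)|\ge\phi(1-\ell)-Ch\delta^{n-1}\ge v_1+c\ell\delta^{n-1},
\]
and $\bfB(x,\delta-h)$ misses $\bbX$ with probability at most $q_1e^{-cK}$. A maximal $h$-separated subset of this part has at most $Ch^{-n}|D^*\cap Q^+|$ points. So this part fails to be covered with probability at most $Ch^{-n}q_1e^{-cK}|D^*\cap Q^+|$.

Finally, let $x\in Q$ be an uncovered point with $1-\ell<f(x)<1$, and choose $j$ with $x\in G_j$. Lemma~\ref{lem:round}(c) gives a point $x'$ of
\[
T_j=\{y\in\partial G_j\cap\bfB(Q,2\ell):f(y)\ge1-3\ell\}
\]
that lies in the vacant set $W_{\delta-7\epsilon\ell}\subset W_{\delta-\vartheta h}$ of the boundary setting with $G=G_j$. We have $\partial G_j\cap\bfB(T_j,\ell)\subset\Sigma_j\cap Q^+$. By Proposition~\ref{prop:local}(a), such an $x$ exists with probability at most $(1+C\vartheta)\psi_1\sum_j\clH^{n-1}(\Sigma_j\cap Q^+)$.

Altogether $P(F_Q)\le m(Q^+)$, where $m$ is the measure
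\[
m(A)=(1+C\vartheta)\Big(\psi_0|E\cap A|+\psi_1\sum_j\clH^{n-1}(\Sigma_j\cap A)\Big)+Ch^{-n}q_1e^{-cK}|D^*\cap A| .
\]
By (\ref{eq:areas}), the last term is at most $C\Lambda e^{-cK}V\psi_1$, and $m(\bbR^n)\le(1+C\vartheta)\Psi$.

{\bfseries Step 2. A grid of cubes.} In a uniformly translated grid of side $\delta$, a given point belongs on average to at most $(1+6\ell/\delta)^n$ of the sets $Q^+$. Hence there is a grid with
\begin{equation}\label{eq:sum}
\sum_QP(F_Q)\le(1+C\vartheta)\Psi .
\end{equation}
Also, $|E\cap\bfB(x,\delta/2)|\ge\omega_n(\delta/4)^n$ for all $x\in D$. It follows that at most $CV/\delta^n\le CN$ cubes meet $D$. Using a $\delta/2$-net of $D\cap Q$, it also follows that
\begin{equation}\label{eq:small}
P(F_Q)\le Ce^{-c\Lambda}.
\end{equation}
If $\Psi\le\vartheta$, then (\ref{eq:sum}) proves (\ref{eq:goal}), because $\Psi\le(1+\Psi)(1-e^{-\Psi})$.

{\bfseries Step 3. The case $\Psi>\vartheta$.} By (\ref{eq:Psi}) and (\ref{eq:basic}),
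\[
\vartheta<\Psi\le CVh^{-n}e^{-c\Lambda}=CN\Lambda^{n-1}e^{-c\Lambda},
\]
so $N\ge e^{c\Lambda}$. Let $N'=\lfloor N-2N^{2/3}\rfloor$. Replacing $N$ by $N'$ changes $\Lambda$ and $\vartheta$ by factors of at most $2$. Since $v_k/V\le\omega_n\Lambda/N\le1/2$, it multiplies $\Psi$ by at most $\exp(C\Lambda N^{-1/3})\le1+\vartheta$. We may therefore choose a grid for which (\ref{eq:sum}) and (\ref{eq:small}) hold for a sample of size $N'$.

Extend the sample to an infinite i.i.d.\ sequence, and let $\tau$ be an independent Poisson variable with mean $N-N^{2/3}$. By the Chernoff bound, $\xi:=P(\tau\notin[N',N])\le2e^{-cN^{1/3}}$, and so $N\xi\le\vartheta^2$. Let $\pi_Q$ be the probability that the balls around the Poisson process $\{X_1,\dots,X_\tau\}$ do not cover $D\cap Q$. Comparing with the first $N'$ points gives
\[
\pi_Q\le\vartheta,\qquad\sum_Q\pi_Q\le(1+C\vartheta)\Psi+CN\xi\le(1+C\vartheta)\Psi .
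\]
By the Harris inequality, these balls cover $D$ with probability at least $\prod_Q(1-\pi_Q)\ge e^{-(1+C\vartheta)\Psi}$. Comparing now with the first $N$ points, we get
\[
P(\bfB(\bbX,\delta)\not\supset D)\le1-e^{-(1+C\vartheta)\Psi}+\xi .
\]
This implies (\ref{eq:goal}), since $1-e^{-t}$ is concave and $\xi\le\vartheta^2\le2\vartheta(1-e^{-\Psi})$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $M$ components of $E$ are balls of radius $\rho$, each at distance at least $\delta$ from the rest of $E$. Then
\[
P(\bfB(\bbX,\delta)\supset E)\le1-\big(1-C\Lambda^{-1/(20n)}\big)\,\frac{M\omega_n\rho^n}{V}\,\big(1-e^{-\Psi}\big).
\]
\end{theorem}

\begin{proof}
Take $\rho=1$. By enlarging $C$ we may assume that $\Lambda$ is large. Let $U_1,\dots,U_M$ be the balls, and let $U_i'$ be the concentric open ball of radius $1-3\delta$, which is empty if $\delta\ge1/3$. Define
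\[
m(A)=\sum_{i=1}^M\Big(\psi_0|U_i'\cap A|+\psi_1\clH^{n-1}(\partial U_i\cap A)\Big).
\]
Since $v_0-v_1\ge v_0/2$, we have $\delta\psi_0\le C\Lambda e^{-c\Lambda}\psi_1\le\vartheta\psi_1$. Therefore
\[
m(\bbR^n)\ge M\omega_n\big((1-3n\delta)\psi_0+n\psi_1\big)\ge(1-C\vartheta)\frac{M\omega_n}V\Psi .
\]
Consider a periodic array of cubes $Q$ of side $\Lambda\delta$, separated by corridors of width $3\delta$. By averaging over translations, we can place it so that the cubes carry at least the fraction $(\Lambda/(\Lambda+3))^n$ of the mass of $m$.

Let $T$ range over the nonempty sets $Q\cap U_i'$, in the interior setting, and $Q\cap\partial U_i$, in the boundary setting with $G=U_i$. Each is a target with $\nu(T)\le C(\Lambda\delta)^d\le\Lambda^{3n}h^d$. The event $O_T=\{T\cap W_\delta=\emptyset\}$ is increasing and depends only on the sample points in $U_i\cap\bfB(T,\delta)$. These regions are pairwise disjoint.

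If the closed set $\bfB(\bbX,\delta)$ contains $E$, then it contains each $\overline{U_i}$, and only sample points in $U_i$ contribute to covering $\overline{U_i}$. So all the events $O_T$ occur. By (\ref{eq:NA}) and Proposition~\ref{prop:local}(b),
\[
P(\bfB(\bbX,\delta)\supset E)\le\exp\Big(-\sum_TP(O_T^c)\Big)\le\exp\Big(-(1-C\vartheta)\frac{M\omega_n}V\Psi\Big).
\]
The theorem follows because $1-e^{-t\Psi}\ge t(1-e^{-\Psi})$ for $0\le t\le1$.
\end{proof}

\section{Beyond Interior Balls}\label{sec:beyond}

A cube is not a union of balls of any fixed radius, so Theorem~\ref{thm:main} does not apply to it. Also, a set to which the theorem does apply may be much easier to cover than the worst one. If we give up the exact constant, a short argument deals with both points.

\begin{definition}\label{def:thick}
Let $0<\theta\le1$. An open set $E$ is {\bfseries $\boldsymbol\theta$-thick up to scale $\boldsymbol\delta$} if for all $x\in E$ and $0<r\le\delta$ there is a point $z$ with $|z-x|=r$ and $\bfU(z,\theta r)\subset E$.
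\end{definition}

\begin{example}
A union of open balls of radius $\rho$ is $1$-thick up to scale $\rho/2$: move from $x$ in the direction of the center of a ball containing it. Sets with a uniform interior cone condition, such as bounded Lipschitz domains, are thick up to some positive scale. So are John domains, such as the interior of the von Koch snowflake. There we take $z$ on the John curve from $x$ to the center, or in any direction if $x$ is within distance $r$ of the center.
\end{example}

\begin{theorem}\label{thm:thick}
Let $E\subset\bbR^n$, $n\ge2$, be a bounded open set that is $\theta$-thick up to scale $\delta$. For $N\ge1$ let
\[
I=\left(\frac{1+\Lambda}{\delta}\right)^n\int_E\left(1-\frac{|E\cap\bfB(x,\delta)|}{V}\right)^Ndx .
\]
Then $c\min\{1,I\}\le P(\bfB(\bbX,\delta)\not\supset E)\le C\min\{1,I\}$, where $c,C>0$ depend only on $n$ and $\theta$.
\end{theorem}

\begin{proof}
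In this proof constants may depend on $\theta$. Put
\[
b=\frac{\delta}{2(1+\Lambda)},\qquad q_r(x)=\Big(1-\frac{|E\cap\bfB(x,r)|}V\Big)^N,\qquad Y_r=|E\setminus\bfB(\bbX,r)| .
\]
Then $\bbE Y_r=\int_Eq_r(x)\,dx$, and $\bbE Y_\delta=(2b)^nI$.

For $x\in E$, at least half of the ball $\bfU(z,\theta\delta)$ given by thickness at $r=\delta$ lies outside $\bfB(x,\delta)$. Hence $|E\setminus\bfB(x,\delta)|\ge\frac12\theta^n|E\cap\bfB(x,\delta)|$, and so $|E\setminus\bfB(x,\delta)|\ge\theta^nV/3$. It follows that
\[
q_{\delta-b}(x)\le q_\delta(x)\exp\left(\frac{3Nn\omega_n\delta^{n-1}b}{\theta^nV}\right)\le Cq_\delta(x).
\]
If $x_0\in E$ is not covered at radius $\delta$, then no point of $\bfB(x_0,b)$ is covered at radius $\delta-b$. Thickness at $r=b/2$ then gives $Y_{\delta-b}\ge cb^n$. By Markov's inequality, the failure probability is at most $Cb^{-n}\bbE Y_{\delta-b}\le CI$.

For the lower bound, let $q(x,y)$ be the probability that $x,y\in E$ are both uncovered at radius $\delta$. If $|x-y|>2\delta$, the two balls are disjoint, so $q(x,y)\le q_\delta(x)q_\delta(y)$. If $|x-y|\le2\delta$, Lemma~\ref{lem:pair} gives
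\[
q(x,y)\le(q_\delta(x)+q_\delta(y))\,e^{-c\Lambda|x-y|/\delta}.
\]
Since $\int_{|w|\le2\delta}e^{-c\Lambda|w|/\delta}\,dw\le Cb^n$, we obtain $\bbE Y_\delta^2\le(\bbE Y_\delta)^2+Cb^n\,\bbE Y_\delta$. By the Cauchy--Schwarz inequality,
\[
P(Y_\delta>0)\ge\frac{(\bbE Y_\delta)^2}{\bbE Y_\delta^2}\ge\frac I{I+C}\geq c\min\{1,I\}.\qedhere
\]
\end{proof}

\section{Discussion}

We have not computed the constant $C$ in Theorem~\ref{thm:main} or optimized the power $1/(20n)$. The rate obtained in~\cite{PY24} without boundary effects suggests asking whether the relative error in (\ref{eq:sup}) is $O(1/\Lambda)$.

Separated balls are shown here to be extremal only up to a factor tending to $1$. When $V$ is a multiple of $\omega_n\rho^n$, do they minimize (\ref{eq:prob}) exactly once $\Lambda$ exceeds a constant depending on $n$? When $V/(\omega_n\rho^n)$ is small and not an integer, we do not know the extremal shape or the exact constant.

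Finally, Theorem~\ref{thm:thick} reduces the covering problem for a thick set to the behavior of $|E\cap\bfB(x,\delta)|$ as a function of $x$. It would be interesting to find the corresponding estimate for sets with outward cusps, where holes need not have a single typical size.

\end{document}
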